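# Testing an additive component under level-wise design regularity: the minimax rate

Claude

*Autonomous unpublished manuscript*

We consider testing whether one component of a Gaussian additive model is constant or linear. The number of covariates is fixed, the design is deterministic with a quasi-uniform first marginal, and the nuisance components are well approximated by their fitted expansions. Härdle, Sperlich and Spokoiny (2001) stated that the univariate rate is attained once the estimated Haar coefficients have bounded covariance at each resolution level separately. We give a counterexample and determine what this condition does imply.

Let the nuisance regressors inflate the covariance at each level by at most $v=4^\gamma$, and let the tested component have integer Sobolev smoothness $s$. For $1\le v<4$, the minimax separation rate on the worst design is
$$\max\{n^{-2s/(4s+1)},\,n^{-(s-\gamma)/(2s)}\},$$
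up to a factor $\sqrt{\log n}$ when the two terms coincide. For $v\ge4$, there are designs on which no test is uniformly consistent. For $1<v<4$, tests built from the level-wise sums of squares cannot beat the slower worst-case rate $n^{-2(s-\gamma)/(4s+1)}$. Our upper bound is attained by a test that uses neither $s$ nor $v$. The lower bounds hold for $n$ a power of two and use at most one nuisance covariate, entered linearly.

KEY WORDS: Additive models; Concurvity; Haar basis; Minimax testing; Oracle rate; Variance inflation

## 1. INTRODUCTION

In an additive regression model, the mean of the response is a sum
$$F(x)=f_1(x_1)+\dots+f_d(x_d)$$
of univariate functions. Much of the model's appeal lies in the *oracle property*: inference about $f_1$ can be as accurate, in order of magnitude, as if $f_2,\dots,f_d$ were given. For testing against alternatives of smoothness $s$, the benchmark is the separation rate $n^{-2s/(4s+1)}$ of Ingster (1993). Some condition on the design is needed, because a function of $x_1$ may be imitated by the other components. Buja, Hastie and Tibshirani (1989) call this concurvity.

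Most of the theory excludes concurvity by a global assumption. Stone (1985), Horowitz, Klemelä and Mammen (2006) and, for testing, Fan and Jiang (2005) impose conditions on design densities. Wahl (2014) and Gregory, Mammen and Wahl (2021) work with the minimal angle between the component spaces, and their bounds deteriorate as this angle vanishes.

Härdle, Sperlich and Spokoiny (2001), henceforth HSS, use a weaker condition, designed for irregular deterministic designs. They add the Haar levels of $x_1$ to the regression one at a time. They require only that the coefficients of the level just added have bounded covariance. Their Theorem 3 asserts that this gives the oracle rate up to a $\log\log n$ factor, with the covariance bound acting as a multiplicative constant. (Numbers of their statements refer to the authors' manuscript.)

We show that the bound acts on the *exponent*. Let $v$ be the factor by which the nuisance regressors may inflate the covariance at one level. In the setting described below, the worst-case behavior is as follows.

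* For $v<4^{s/(4s+1)}$, the oracle rate is attainable. This range includes designs whose minimal angle decays as a power of $n$, so the conclusion does not follow from the angle conditions above.
* For $4^{s/(4s+1)}<v<4$, every test loses a power of $n$, which we determine exactly.
* For $v\geq4$, uniform consistency is impossible, however large $s$ is.

For every $1<v<4$, the HSS test is slower than the best test by a power of $n$. Their Theorem 3 fails already for a trend plus a seasonal effect observed over three periods.

Several earlier ideas enter the argument. The covariances in question are inverse block Cholesky pivots, and it is classical that well-behaved pivots can conceal near singularity (Kahan, 1966). That Haar sums capture a fixed share of the energy of a smooth alternative is the idea behind HSS and Spokoiny (2001). Shiau and Wahba (1988) studied partial splines with a rough deterministic regressor, and Huang (2026) gives minimax rates for a slope under spatial confounding. Those papers concern estimation for a specified kind of regressor, whereas our upper bounds cover every design satisfying the level-wise condition.

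Section 2 describes the tests and Section 3 states the results. Section 4 presents the least favorable designs. Proofs are collected in Section 5.

### 1.1 Model and testing problem

We observe
$$Y_i=f_1(X_{i,1})+\dots+f_d(X_{i,d})+\xi_i,\qquad i=1,\dots,n.$$
Here $d\ge2$ is fixed, the $X_i\in[0,1)^d$ are deterministic, and the $\xi_i$ are independent $N(0,\sigma^2)$ with $\sigma$ unknown. The hypothesis is that $f_1$ is a polynomial of degree at most $p$, where $p=0$ or $p=1$.

A function is identified with its vector of values at the design points. Distances and projections refer to the norm $\|g\|^2=n^{-1}\sum_i g_i^2$. We write $|f|_s^2=\int_0^1(f^{(s)})^2$ for an integer $s\ge1$.

Let $H_j$ be spanned by the polynomials in $x_1$ of degree at most $p$ and the indicators of the dyadic $x_1$-intervals of length $2^{-j}$. Adding the $2^j$ Haar functions of level $j$ to $H_j$ gives $H_{j+1}$. Let $P_j$ be the projector onto $H_j$, and put
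$$E_j(g)=\|g-P_jg\|.$$
Thus $E_0(f_1)$ is the distance of $f_1$ from the hypothesis.

As in HSS, set $j_n=\lfloor\log_2(n/(3d))\rfloor$. The nuisance space $\mathcal N$ is spanned by the constant and by the linear terms and Haar functions of $x_2,\dots,x_d$ up to level $j_n$. Fewer levels, or none, may be used for any of these covariates; compare their Remark 2.1. Let $\Pi_j$ be the projector onto $H_j+\mathcal N$.

## 2. TESTING PROCEDURES

### 2.1 The level-wise test

Let the columns of $\Psi_j$ be the level-$j$ Haar functions of $x_1$, scaled to unit Euclidean length. Regress $Y$ on $\Psi_j$, $H_j$ and $\mathcal N$. When the coefficients of $\Psi_j$ are estimable, their least squares estimate $\hat\theta_j$ has covariance $\sigma^2V_j$. Without the nuisance regressors it would have covariance $\sigma^2V_j^0$. These matrices are
$$V_j=\{\Psi_j^\top(I-\Pi_j)\Psi_j\}^{-1},\qquad V_j^0=\{\Psi_j^\top(I-P_j)\Psi_j\}^{-1}. \tag{1}$$

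The statistics of HSS are
$$S_j=\hat\theta_j^\top V_j^{-1}\hat\theta_j=n\|(\Pi_{j+1}-\Pi_j)Y\|^2,\qquad \hat\sigma^2=\frac n\nu\|(I-\Pi_{j_n+1})Y\|^2,$$
where $\nu\ge n/3-1$ is the rank of $I-\Pi_{j_n+1}$. Put $T_j=2^{-(j+1)/2}(S_j/\hat\sigma^2-2^j)$, and let $t_{j,\alpha}$ be its $(1-\alpha)$-quantile under $F=0$. Their test $\phi^*$ rejects when $\max_{j\le j_n}(T_j-t_{j,\alpha})$ exceeds its own $(1-\alpha)$-quantile under $F=0$.

We call a test *level-wise* if it is a function of $S_0,\dots,S_{j_n}$ and $\hat\sigma^2$.

### 2.2 A test with level-dependent smoothing

For given $s$, let $K=\lfloor 2\log_2n/(4s+1)\rfloor$. For $0\le k<K$, let the partial spline $\hat f_k$ minimize
$$\|(I-\Pi_0)(Y-f)\|^2+\lambda_k|f|_s^2,\qquad \lambda_k=2^{k/2}/n, \tag{2}$$
over functions $f$ of $x_1$. If the minimizing vector is not unique, take the one of least norm. From the $k$th fit we keep only level $k$:
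$$A_kY=(P_{k+1}-P_k)\hat f_k .$$
Coarser levels are therefore taken from less smoothed fits. Each $A_k$ is linear and vanishes on $H_0+\mathcal N$.

Put $M_s=\sum_{k<K}A_k^\top A_k$ and $c_s=(2^{s+4}/\alpha)^{1/2}$. The test $\phi^\circ$ rejects if, for some $s\in\{1,\dots,n\}$,
$$Y^\top M_sY>\hat\sigma^2\left(\operatorname{tr}M_s+c_s\|M_s\|_{\rm F}\right), \tag{3}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

## 3. MAIN RESULTS

### 3.1 Assumptions

**Condition (D).** The distance from $f_2+\dots+f_d$ to $\mathcal N$ is at most $C_D/n$.

**Condition (U).** For $j\le j_n$, each dyadic interval of length $2^{-j}$ contains between $\kappa^{-1}n2^{-j}$ and $\kappa n2^{-j}$ of the $X_{i,1}$.

**Condition (V).** For $j\le j_n$, the inverses in (1) exist and $V_j\preceq vV_j^0$.

Here $C_D$, $\kappa\ge1$ and $v\ge1$ are fixed. Condition (D) follows from the condition of the same name in HSS, and it is assumed for every $F$ below.

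Conditions (U) and (V) express their notion of design regularity. HSS bound the largest eigenvalue $v^*(j)$ of $V_j$. Since $V_j^0\succeq I$, the bound $v^*(j)\le v$ implies (V). Conversely, all designs in our lower bounds have $v^*(j)\le5v$; see Section 4.

**Lemma 1.** *Suppose that $V_j^0$ exists. For any linear space $\mathcal N$, the matrix $V_j$ exists and satisfies $V_j\preceq vV_j^0$ if and only if*
$$E_j(g)^2\le v\,E_{j+1}(g)^2\qquad\text{for all }g\in\mathcal N. \tag{4}$$

### 3.2 A counterexample

When $\kappa=1$, Theorem 3 of HSS asserts that the power of $\phi^*$ tends to one if, for some $j\le j_n$,
$$E_0(f_1)^2\ge C_1|f_1|_s^2\,2^{-js}+C_2\,v^*(j)\,2^{j/2}\sigma^2n^{-1}\sqrt{\log j_n}, \tag{5}$$
where $C_1$ and $C_2$ depend only on $s$.

**Theorem 1.** *Let $d=2$, $n=3\cdot2^m$ with $m\ge2$, $X_{i,1}=(i-\frac12)/n$ and $X_{i,2}=3X_{i,1}\bmod1$. Use all Haar levels up to $j_n$ for $x_2$. Then (U) holds with $\kappa=1$, every $V_j$ exists, and $v^*(j)\le9/2$ for all $j\le j_n$. Nevertheless, the components*
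$$f_1(x)=\cos6\pi x,\qquad f_2(x)=-\cos2\pi x$$
*satisfy (D), have $E_0(f_1)^2=1/2$, and give $F=0$ at every design point.*

This alternative satisfies (5) for a large fixed $j$ and all large $n$, yet $\phi^*$ rejects it with probability $\alpha$. Hence the assertion is false, even for uniform marginals and analytic components.

### 3.3 Rates of testing

Fix $L>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. For a given design, let $\rho(\phi)$ be the infimum of all $\rho>0$ such that
$$\mathbf P_F(\phi=0)\le\beta\quad\text{whenever}\quad |f_1|_s\le L\ \text{ and }\ \rho\le E_0(f_1)\le L.$$
Define $\rho_n^*(v)=\sup\inf_\phi\rho(\phi)$. The infimum is over tests of level $\alpha$. The supremum is over designs, with their nuisance spaces, that satisfy (U) and (V).

Put $\gamma=\log_4v$ and $v_s=4^{s/(4s+1)}$, and define
$$\rho_n(v)=\begin{cases}n^{-2s/(4s+1)},&1\le v\le v_s,\\ n^{-(s-\gamma)/(2s)},&v_s<v<4.\end{cases}$$
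Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters. Upper bounds hold for all large $n$. Lower bounds hold for all large $n$ of the form $2^m$.

**Theorem 2.** *(i) If $1\le v<4$ and $v\neq v_s$, then*
$$c\,\rho_n(v)\le\rho_n^*(v)\le C\rho_n(v).$$
*For $v=v_s$, the same holds with an extra factor $\sqrt{\log n}$ in the upper bound. The test $\phi^\circ$ has level $\alpha$ and attains these upper bounds on every design satisfying (U) and (V).*

*(ii) If $v\ge4$, then $\rho_n^*(v)\ge c$.*

**Theorem 3.** *Let $1<v<4$. There is a design satisfying (U) and (V) on which every level-wise test with $\mathbf P_0(\phi=1)\le\alpha$ has*
$$\rho(\phi)\ge c\,n^{-2(s-\gamma)/(4s+1)}.$$
*Conversely, on every design satisfying (U) and (V),*
$$\rho(\phi^*)\le C\big(n/\sqrt{\log\log n}\big)^{-2(s-\gamma)/(4s+1)}.$$

Table 1. Worst-case exponents of $1/n$ for $s=2$, where $v_s\approx1.36$.

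| | $v=1.3$ | $v=2$ | $v=3$ | $v\ge4$ |
|---|---|---|---|---|
| Nuisance known | .444 | .444 | .444 | .444 |
| Best test | .444 | .375 | .302 | 0 |
| Best level-wise test | .402 | .333 | .268 | 0 |

*Remark 3.1.* The proof of Theorem 2 charges level $k$ the squared radius $v^{-k}(2^{k/2}/n)^{1-\gamma/s}$. For $v<v_s$ the finest level dominates, as in univariate testing. For $v>v_s$ the coarsest level dominates. The critical value 4 is the asymptotic factor by which the squared Haar approximation error of a smooth function falls from one level to the next.

*Remark 3.2.* The test $\phi^\circ$ pays no $\log\log n$ factor because $s$ runs over the integers and the constants depend on $s$. This does not conflict with the lower bound of Spokoiny (1996), which concerns an interval of smoothness values.

*Remark 3.3.* The rate claimed by HSS is correct under a global condition. Assume (U), (V) with any $v$, and $E_0(g)^2\le wE_{j_n}(g)^2$ on $\mathcal N$ for a fixed $w$. Then $w^{1/2}$ replaces every power of $v$ in Lemma 4 and its proof, and the upper bound of Theorem 3 holds with $\gamma=0$.

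## 4. LEAST FAVORABLE DESIGNS

Let $n=2^m$ and $X_{i,1}=(i-\frac12)/n$, so that (U) holds and $j_n\le m-3$. Given a vector $u$, let the second covariate be an affine image of $u$, entered linearly, and hold any further covariates constant. Then $\mathcal N=\operatorname{span}\{1,u\}$. Keeping all Haar levels gives the same space if $u$ is two-valued, or if its image lies in one dyadic interval of length $2^{-j_n-1}$.

Let $\bar P_j$ average over dyadic intervals of length $2^{-j}$. Call $g$ *even* if $g(1-x)=g(x)$. For even $g$, the vector $g-\bar P_jg$ is even and centered, hence orthogonal to $x$. Thus $P_jg=\bar P_jg$ for both values of $p$.

For $p=0$ we have $V_j^0=I$. For $p=1$ we have $V_j^0\preceq5I$. This follows from Lemma 1 with $p=0$ and nuisance regressor $x$, since $\|x-\bar P_jx\|^2=(4^{-j}-n^{-2})/12$.

Let $r_l(x)$ equal $1$ or $-1$ according as the $l$th binary digit of $x$ is 0 or 1. Using cyclic shifts of the grid, put
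$$\omega(g,h)=\max\{\|g(\cdot+y)-g\|:\ |y|\le h,\ ny\in\mathbb Z\}.$$

### 4.1 A dummy variable, for $1<v<2$

Call $[0,\frac12)$ active at level 1. Suppose that $n_j$ intervals of length $2^{-j}$ are active, where $j\le m-2$. Choose $\lceil n_j/v\rceil$ of them and make both of their halves active at level $j+1$. On the remaining ones set $u=r_{j+1}$. On the intervals active at level $m-1$ set $u=r_m$. Finally, extend $u$ evenly.

The resulting covariate is binary. Since $v_s<\sqrt2$, one dummy variable is enough to produce the first transition in Theorem 2.

### 4.2 A Takagi–Landsberg regressor, for any $v>1$

Put $\tau=v^{-1/2}$ if $v<4$, and $\tau=1/4$ if $v\ge4$. Let
$$a_l=\sum_{k=1}^{l-1}\tau^{2k}4^{k-l},\qquad \eta^2=\sum_{l>m}a_l,$$
and define
$$u=\sum_{1\le k<l\le m}\tau^k2^{k-l}r_kr_l+\eta\,r_1r_2r_3r_m. \tag{6}$$
The first sum is a classical Takagi–Landsberg series of tent functions, restricted to the grid. The last term restores the energy lost by discretization.

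**Lemma 2.** *In both constructions, $u$ is even, $E_0(u)\ge c$, $\|u\|\le C$, and (V) holds. If $v<4$, then also $\omega(u,2^{-J})\le Cv^{-J/2}$ for $1\le J\le j_n$.*

## 5. PROOFS

### 5.1 Proof of Lemma 1

Let $\mathcal A=H_{j+1}\ominus H_j$ and $\mathcal B=(I-P_j)\mathcal N$. Then $\Pi_j=P_j+P_{\mathcal B}$. By (1), the asserted property of $V_j$ says that $\|a\|^2\le v\|a-P_{\mathcal B}a\|^2$ for all $a\in\mathcal A$. Equivalently, $\|P_{\mathcal B}P_{\mathcal A}\|_{\rm op}^2\le1-1/v$.

The last condition is symmetric in $\mathcal A$ and $\mathcal B$. It therefore holds exactly when $\|b\|^2\le v\|b-P_{\mathcal A}b\|^2$ for all $b\in\mathcal B$. With $b=(I-P_j)g$, this is (4). ∎

### 5.2 Proof of Theorem 1

Here $j_n=m-1$, and the second covariate runs three times through the midpoints of the dyadic intervals of length $2^{-m}$. Hence $\mathcal N$ consists of all vectors with period $1/3$ in $x_1$. Every claim except the one on $V_j$ is now immediate.

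For that claim, move the linear term in $x_1$ into the nuisance space and apply Lemma 1 with $p=0$ and $V_j^0=I$. It suffices to prove (4) with $v=9/2$ for all $g$ such that $g(x+\frac13)-g(x)$ is constant. Regard such a $g$ as a step function with steps of length $1/n$, and extend it to $\mathbb R$ by this relation.

Fix $j\le m-1$ and put $h=2^{-j-1}/3$. Let $y_i$ be the mean of $g$ on $[ih,(i+1)h)$. The sequences
$$\delta_i=y_{i+1}-y_i,\qquad \epsilon_i=y_{i+2}-y_i$$
have period $2^{j+1}$. Denote their root mean squares over even and odd indices by $\delta_{\rm e},\delta_{\rm o},\epsilon_{\rm e},\epsilon_{\rm o}$.

A dyadic interval of length $2^{-j-1}$ consists of the cells $3k,3k+1,3k+2$, and $3k$ runs through all residues modulo $2^{j+1}$. The variance of $y_i,y_{i+1},y_{i+2}$ is $(\delta_i^2+\delta_{i+1}^2+\epsilon_i^2)/9$. Therefore
$$9E_{j+1}(g)^2\ge\delta_{\rm e}^2+\delta_{\rm o}^2+\tfrac12(\epsilon_{\rm e}^2+\epsilon_{\rm o}^2).$$

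Similarly, $6k$ runs through all even residues. Thus $36\{E_j(g)^2-E_{j+1}(g)^2\}$ is the mean square, over even $i$, of
$$\sum_{l=0}^2(y_{i+3+l}-y_{i+l})=\tfrac12(\delta_i+\delta_{i+1}+2\delta_{i+2}+\delta_{i+3}+\delta_{i+4})+\tfrac12(\epsilon_i+2\epsilon_{i+1}+2\epsilon_{i+2}+\epsilon_{i+3}).$$
By the Minkowski and Cauchy–Schwarz inequalities, this mean square is at most
$$\left(2\delta_{\rm e}+\delta_{\rm o}+\tfrac32\epsilon_{\rm e}+\tfrac32\epsilon_{\rm o}\right)^2\le\left(4+1+\tfrac92+\tfrac92\right)9E_{j+1}(g)^2 .$$
Hence $E_j(g)^2\le(1+126/36)E_{j+1}(g)^2=\frac92E_{j+1}(g)^2$. ∎

### 5.3 A stability inequality

**Lemma 3.** *Assume (U), and let $t_0=\lceil\log_2(2s)\rceil$. For $k\ge0$ and $k+t_0\le J\le j_n$,*
$$E_J(f)\le C_0\,2^{k-J}\{E_k(f)+2^{-ks}|f|_s\},$$
*where $C_0$ depends only on $s$ and $\kappa$.*

*Proof.* On an interval $I$ of length $2^{-J}$, the squared oscillation of $f$ is at most $2^{-J}\int_I(f')^2$. Together with (U), this gives
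$$E_J(f)\le\sqrt\kappa\,2^{-J}|f|_1, \tag{7}$$
which settles the case $s=1$.

Let $s\ge2$. After subtracting a linear function if $p=1$, we may assume that $P_kf$ is a step function. Let $c_I$ be its value on the dyadic interval $I$ of length $h=2^{-k}$. Write $f-c_I=\pi+R$ on $I$, where $\pi$ is a Taylor polynomial of degree $s-1$. The remainder satisfies
$$h\sup_IR^2+h^2\int_I(R')^2\le Ch^{2s}\int_I(f^{(s)})^2.$$

Split $I$ into $2^{t_0}$ equal parts and select $s$ pairwise non-adjacent ones. Each contains at least $cnh$ design points. In each, choose the design point where $|\pi|$ is smallest. Lagrange interpolation at these points gives
$$h^2\int_I(\pi')^2\le Cn^{-1}\sum_{X_{i,1}\in I}\pi(X_{i,1})^2.$$
Combining the last two displays and summing over $I$ yields $h|f|_1\le C\{E_k(f)+h^s|f|_s\}$. Now apply (7). ∎

Put $q(f)=\|(I-\Pi_0)f\|$ and $q_J(f)=\|(\Pi_J-\Pi_0)f\|$. Then $q_J(f)$ increases with $J$, and
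$$q_J(f)\le q(f)\le q_J(f)+E_J(f).$$

**Lemma 4.** *Assume (U) and (V) with $v<4$. There is an integer $t=t(s,\kappa,v)$ such that, for $0\le k\le J\le j_n-t$,*
$$E_k(f)\le Cv^{(J-k)/2}\{q_{J+t}(f)+2^{-Js}|f|_s\}.$$

*Proof.* The vector $g=\Pi_0f$ lies in $H_0+\mathcal N$, so it satisfies the inequality in (4). Also $\|f-g\|=q(f)$. Iterating (4), we obtain for $k\le J\le j_n$
$$E_k(f)\le v^{(J-k)/2}\{E_J(f)+2q(f)\}\le3v^{(J-k)/2}\{E_J(f)+q_J(f)\}. \tag{8}$$

Apply (8) to the levels $J$ and $J+t$, and then apply Lemma 3:
$$E_J(f)\le3C_0(\sqrt v/2)^t\{E_J(f)+2^{-Js}|f|_s\}+3v^{t/2}q_{J+t}(f).$$
Since $v<4$, we can choose $t\ge t_0$ with $3C_0(\sqrt v/2)^t\le1/2$. It follows that
$$E_J(f)\le 2^{-Js}|f|_s+6v^{t/2}q_{J+t}(f).$$
Substituting this into (8) proves the lemma. ∎

### 5.4 Upper bounds in Theorems 2 and 3

By (D), projecting $f_2+\dots+f_d$ onto $\mathcal N$ changes the law of $Y$ by $O(n^{-1/2})$ in total variation. We may therefore assume that this sum lies in $\mathcal N$. Write $f=f_1$.

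Under the hypothesis, $E_{j_n}(f)=0$. Under the alternatives, Lemma 3 with $k=0$ gives $E_{j_n}(f)\le C/n$. Hence $\nu\hat\sigma^2/\sigma^2$ is $\chi^2_\nu$ with noncentrality at most $C/n$, and uniformly
$$\hat\sigma^2/\sigma^2=1+O_P(n^{-1/2}). \tag{9}$$

*Level of $\phi^\circ$.* The rank of $M_s$ is at most $2^K\le n^{2/5}$, so $\operatorname{tr}M_s\le n^{1/5}\|M_s\|_{\rm F}$. Consider the event $|\hat\sigma^2/\sigma^2-1|\le n^{-1/3}$, whose probability tends to one. On this event, for large $n$ and all $s$ simultaneously, the right side of (3) lies between
$$\sigma^2(\operatorname{tr}M_s+\tfrac12c_s\|M_s\|_{\rm F})\quad\text{and}\quad\sigma^2(\operatorname{tr}M_s+2c_s\|M_s\|_{\rm F}). \tag{10}$$

Under the hypothesis, $Y^\top M_sY$ has mean $\sigma^2\operatorname{tr}M_s$ and variance $2\sigma^4\|M_s\|_{\rm F}^2$. Chebyshev's inequality bounds the rejection probability by $\sum_s8/c_s^2+o(1)\le\alpha/2+o(1)$.

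*Power of $\phi^\circ$.* Fix the true $s$, and put $Q_k(h)=q(h)^2+\lambda_k|h|_s^2$. Apply Lemma 4 with $J=\lceil\log_2(1/\lambda_k)/(2s)\rceil$. This is permitted because $k\le J\le j_n-t$ for $k<K$ and large $n$. We get
$$\|(P_{k+1}-P_k)h\|^2\le E_k(h)^2\le B_kQ_k(h),\qquad B_k=Cv^{-k}\lambda_k^{-\gamma/s}. \tag{11}$$

For a data vector $y$, the normal equations of (2) read $Q_k(\hat f_k,h)=\langle(I-\Pi_0)y,h\rangle$ for all $h$, where $Q_k(\cdot,\cdot)$ is the associated bilinear form. Taking $h=\hat f_k$ gives $Q_k(\hat f_k)\le\|y\|^2$.

For $y=f$, the equations become $Q_k(f-\hat f_k,h)=\lambda_k\int f^{(s)}h^{(s)}$. Taking $h=f-\hat f_k$ gives $Q_k(f-\hat f_k)\le\lambda_kL^2$. By (11),
$$\|A_k\|_{\rm op}^2\le B_k,\qquad\|A_kf-(P_{k+1}-P_k)f\|^2\le B_k\lambda_kL^2. \tag{12}$$

Put
$$\varepsilon^2=\sum_{k<K}B_k\lambda_k=Cn^{-(1-\gamma/s)}\sum_{k<K}2^{k\{s-(4s+1)\gamma\}/(2s)}.$$
Summing the geometric series gives $\varepsilon\le C\rho_n(v)$ if $v\ne v_s$, and $\varepsilon\le C\rho_n(v)\sqrt{\log n}$ if $v=v_s$. Since $A_k$ has rank at most $2^k$, we also have
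$$\|M_s\|_{\rm F}\le\sum_{k<K}2^{k/2}B_k=n\varepsilon^2.$$

Lemma 3, applied to the levels $K-t$ and $K$, gives $E_K(f)\le E_0(f)/2+C2^{-Ks}$. The ranges of the $A_k$ are orthogonal, so (12) shows that $\mu=f^\top M_sf$ satisfies
$$\sqrt{\mu/n}\ge\|(P_K-P_0)f\|-L\varepsilon\ge\tfrac12E_0(f)-C2^{-Ks}-L\varepsilon.$$

The statistic $Y^\top M_sY$ has mean $\sigma^2\operatorname{tr}M_s+\mu$ and variance at most $2\sigma^4\|M_s\|_{\rm F}^2+4\sigma^2\mu\|M_s\|_{\rm F}$. If $E_0(f)\ge C'(\varepsilon+2^{-Ks})$ with $C'$ large enough, then $\mu$ exceeds any prescribed multiple of $n\varepsilon^2$. By (10) and Chebyshev's inequality, the acceptance probability is then at most $\beta$. Since $2^{-Ks}\le C\rho_n(v)$, the upper bounds of Theorem 2 follow.

*Power of $\phi^*$.* Let $\ell=\log\log n$. Laurent and Massart (2000, Lemma 1) show that
$$\mathbf P(\chi_N^2-N\ge2\sqrt{Nx}+2x)\le e^{-x}.$$
Use this with $N=2^j$ and $x_j=\min(2\ell,2^{j/2}\sqrt\ell)$, for which $\sum_{j\le j_n}e^{-x_j}\to0$. Together with (9), it shows that $\max_jT_j\le4\sqrt\ell$ with $\mathbf P_0$-probability tending to one.

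The $T_j$ are uniformly tight under $\mathbf P_0$, so the $t_{j,\alpha}$ are bounded. For large $n$, the test therefore rejects whenever some $T_j>5\sqrt\ell$. By (9) and Chebyshev's inequality, its acceptance probability can exceed $\beta$ only if
$$n\|(\Pi_{j+1}-\Pi_j)f\|^2\le C2^{j/2}\sqrt\ell\qquad\text{for all }j\le j_n.$$

In that case choose $J$ with $2^J\asymp(n/\sqrt\ell)^{2/(4s+1)}$. Summing over $j<J+t$ gives $q_{J+t}(f)\le C2^{-Js}$. Lemma 4 then gives $E_0(f)\le C2^{-J(s-\gamma)}$, which is the upper bound of Theorem 3. ∎

### 5.5 Proof of Lemma 2

By Lemma 1, Condition (V) reduces to $E_j(u)^2\le vE_{j+1}(u)^2$ for $j\le j_n$.

*The dummy variable.* At level $j$, the vector $u$ has mean zero on each active interval and on its mirror image. It is constant on all other dyadic intervals of that length. Hence $E_0(u)=E_1(u)=1$, and $E_j(u)^2=2n_j2^{-j}$ for $1\le j\le m-1$. The recursion $n_{j+1}=2\lceil n_j/v\rceil$ gives (V). Since $v<2$, it also gives $n_j\le C(2/v)^j$.

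The step function $\bar P_Ju$ is bounded by one and has at most $C\sum_{j\le J}n_j\le C(2/v)^J$ jumps. Therefore
$$\omega(u,2^{-J})\le2E_J(u)+\omega(\bar P_Ju,2^{-J})\le Cv^{-J/2}.$$

*The regressor (6).* Reflection changes the sign of every $r_l$, so $u$ is even. The products in (6) are orthonormal and centered, whence
$$E_j(u)^2=\sum_{l>j}a_l,\qquad 0\le j\le m-1.$$
In particular, $\|u\|=E_0(u)$ is a positive constant.

Dropping the first term of the sum that defines $a_{l+1}$ gives $a_{l+1}\ge\tau^2a_l$. Dropping the last term gives $a_{l+1}\ge a_l/4$. Thus $a_l\le va_{l+1}$ for both choices of $\tau$, and (V) follows.

On the grid, $\sum_{l=k+1}^m2^{k-l}r_kr_l=\Lambda(2^{k-1}x)$, where $\Lambda$ is the 1-periodic extension of $4|x-\frac12|-1$. If $v<4$, then $\frac12<\tau<1$ and $\eta\le C\tau^m$. Consequently,
$$\omega(u,2^{-J})\le\sum_k\tau^k\min(2,2^{k+1-J})+2\eta\le C\tau^J.\qquad∎$$

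### 5.6 A smooth imitation of the nuisance regressor

**Lemma 5.** *Let $1<v<4$, and let $u$ be as in Lemma 2. There is a constant $t_1$ such that, for $1\le J\le j_n-t_1$, some smooth function $f$ satisfies*
$$f-u\perp H_J+\mathcal N,\qquad\|f-u\|+2^{-Js}|f|_s\le C2^{-J\gamma}.$$
*In particular, $c\le E_0(f)\le C$.*

*Proof.* We first construct a smoother that preserves local means. Take a smooth function $b$ with $b(-z)=b(z)$, supported in $(-\frac14,\frac14)$ and equal to $\frac12$ near zero. Put $\chi(z)=b(z)-\frac12b(z-\frac12)$. Then $\chi=\frac12$ near 0 and $\chi=0$ near 1. Moreover, $\chi$ sums to zero over the midpoints of any even number of equal parts of $[0,1]$.

Let $y_i$ be the mean of a vector $g$ on $[i2^{-J},(i+1)2^{-J})$, with cyclic indices. On that interval define
$$G_Jg(x)=y_i+(y_{i-1}-y_i)\chi(z)+(y_{i+1}-y_i)\chi(1-z),\qquad z=2^Jx-i.$$
The function $G_Jg$ is smooth and has the same level-$J$ means as $g$ on the grid. It is even when $g$ is even.

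Both $\|g-\bar P_Jg\|^2$ and $2^{-J}\sum_i(y_{i+1}-y_i)^2$ are at most $\omega(g,2^{-J})^2$. For the first, write each local variance as half the mean squared pairwise difference. For the second, use Jensen's inequality. It follows that
$$\|G_Jg-g\|+2^{-Js}|G_Jg|_s\le C\omega(g,2^{-J}). \tag{13}$$

We now correct $G_Ju$ so that its error is orthogonal to $u$. Let $\zeta=u-\bar P_Ju$. By (4) and Lemma 2, $\|\zeta\|\asymp v^{-J/2}$. Since $\bar P_Ju$ is a step function,
$$\omega(\zeta,2^{-J-t_1})\le\omega(u,2^{-J-t_1})+2^{-t_1/2}\omega(u,2^{-J})\le Cv^{-J/2}(v^{-t_1/2}+2^{-t_1/2}).$$
For a large constant $t_1$, (13) shows that $\varphi=G_{J+t_1}\zeta$ satisfies $\|\varphi-\zeta\|\le\|\zeta\|/2$. Hence $\langle\varphi,\zeta\rangle\ge\|\zeta\|^2/2$. Set
$$f=G_Ju+\theta\varphi,\qquad\theta=\langle u-G_Ju,\zeta\rangle/\langle\varphi,\zeta\rangle.$$
By (13), $|\theta|\le C$, and the two norm bounds follow.

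The vector $f-u$ is even and has zero level-$J$ means, so it is orthogonal to $H_J$. By the choice of $\theta$ it is orthogonal to $\zeta$, and hence to $u$. Finally, $E_0(f)^2=E_0(u)^2+\|f-u\|^2$. ∎

### 5.7 Lower bounds in Theorems 2 and 3

We use the random sign argument of Ingster (1993). Suppose that the mean of $Y$ is $\sum_i\pm F_i$, with orthogonal $F_i$ and independent fair signs. Put $\delta_i=n\|F_i\|^2/\sigma^2$. The likelihood ratio of this mixture with respect to $\mathbf P_0$ has second moment $\prod_i\cosh\delta_i\le\exp(\sum_i\delta_i^2/2)$. A test with $\mathbf P_0(\phi=1)\le\alpha$ therefore accepts under the mixture with probability at least
$$1-\alpha-\tfrac12\Big\{\exp\Big(\sum_i\delta_i^2/2\Big)-1\Big\}^{1/2}. \tag{14}$$
This exceeds $\beta$ once $\sum_i\delta_i^2$ is small enough. Below, $a>0$ is a small constant, and $C$ does not depend on $a$.

*The oracle bound, $v\ge1$.* Use the grid of Section 4 and hold all nuisance covariates constant, so that $V_j=V_j^0$. On each dyadic interval of length $2^{-K}$, place a rescaled copy of
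$$b(z-\tfrac14)-2b(z-\tfrac12)+b(z-\tfrac34),$$
multiplied by $\pm a2^{-Ks}$. On the grid, these bumps are orthogonal to each other and to all linear functions.

Their sum $f_1$ has $|f_1|_s\le Ca$ and $E_0(f_1)\asymp a2^{-Ks}$. Also $\sum_i\delta_i^2\le Ca^4n^22^{-K(4s+1)}\le Ca^4$. By (14), $\rho_n^*(v)\ge cn^{-2s/(4s+1)}$.

*The second bound, $1<v<4$.* Use a design from Section 4 and the function $f$ of Lemma 5. Take
$$f_1=a2^{-J(s-\gamma)}f,\qquad f_2=-a2^{-J(s-\gamma)}u. \tag{15}$$
The component $f_2$ is affine in its covariate and lies in $\mathcal N$. By Lemma 5,
$$|f_1|_s\le Ca,\qquad E_0(f_1)\asymp a2^{-J(s-\gamma)},\qquad\|F\|\le Ca2^{-Js}.$$
For $J=\lceil m/(2s)\rceil$ we have $n\|F\|^2\le Ca^2$. Applying (14) to $\pm F$ gives $\rho_n^*(v)\ge cn^{-(s-\gamma)/(2s)}$. This completes the proof of Theorem 2(i).

*The case $v\ge4$.* On the grid, $x-\frac12=-\sum_{l\le m}2^{-l-1}r_l$. With $\tau=1/4$, formula (6) becomes
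$$u=2(x-\tfrac12)^2+c_n+\eta\,r_1r_2r_3r_m,$$
where $c_n$ is a constant and $\eta\le1/n$. Take $f_1=2a(x-\frac12)^2$ and $f_2=-a(u-c_n)$. Then $|f_1|_s\le Ca$ and $E_0(f_1)\asymp a$, while $n\|F\|^2\le a^2/n$. Applying (14) to $\pm F$ proves Theorem 2(ii).

*Level-wise tests.* Take (15) with $J=K$. Since $F\perp H_K+\mathcal N$, the vector $F$ lies in the orthogonal sum of the ranges of $\Pi_{j+1}-\Pi_j$ for $K\le j\le j_n$ and of $I-\Pi_{j_n+1}$. Each of these spaces has dimension at least $2^K$.

The joint law of $S_0,\dots,S_{j_n},\hat\sigma^2$ depends only on the lengths of the projections of $F$ onto these spaces. Replace each projection by a vector of the same length whose coordinates, in an orthonormal basis of its space, have equal size and independent random signs. This leaves the acceptance probability of a level-wise test unchanged. For the resulting mixture,
$$\sum_i\delta_i^2\le2^{-K}(n\|F\|^2/\sigma^2)^2\le Ca^4n^22^{-K(4s+1)}\le Ca^4.$$
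By (14), the test accepts the alternative (15) with probability greater than $\beta$. Since $E_0(f_1)\asymp a\,n^{-2(s-\gamma)/(4s+1)}$, the lower bound of Theorem 3 follows. ∎

## REFERENCES

Buja, A., Hastie, T., and Tibshirani, R. (1989), "Linear smoothers and additive models," *Ann. Statist.*, 17, 453–555.

Fan, J., and Jiang, J. (2005), "Nonparametric inferences for additive models," *J. Amer. Statist. Assoc.*, 100, 890–907.

Gregory, K., Mammen, E., and Wahl, M. (2021), "Statistical inference in sparse high-dimensional additive models," *Ann. Statist.*, 49, 1514–1536.

Härdle, W., Sperlich, S., and Spokoiny, V. (2001), "Structural tests in additive regression," *J. Amer. Statist. Assoc.*, 96, 1333–1347.

Horowitz, J., Klemelä, J., and Mammen, E. (2006), "Optimal estimation in additive regression models," *Bernoulli*, 12, 271–298.

Huang, X. (2026), "The spatial confounding endgame: resolution, roughness, and the limits of effect estimation," arXiv:2611.38577.

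Ingster, Yu. I. (1993), "Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III," *Math. Methods Statist.*, 2, 85–114, 171–189, 249–268.

Kahan, W. (1966), "Numerical linear algebra," *Canad. Math. Bull.*, 9, 757–801.

Laurent, B., and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 28, 1302–1338.

Shiau, J.-J. H., and Wahba, G. (1988), "Rates of convergence of some estimators for a semiparametric model," *Comm. Statist. Simulation Comput.*, 17, 1117–1133.

Spokoiny, V. (1996), "Adaptive hypothesis testing using wavelets," *Ann. Statist.*, 24, 2477–2498.

Spokoiny, V. (2001), "Data-driven testing the fit of linear models," *Math. Methods Statist.*, 10, 465–497.

Stone, C. J. (1985), "Additive regression and other nonparametric models," *Ann. Statist.*, 13, 689–705.

Wahl, M. (2014), "A theory of nonparametric regression in the presence of complex nuisance components," arXiv:1403.1088.
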